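\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{The Price of Removing the Gyroscopes: Order-Optimal Attitude Stabilization from Vector Measurements in White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, how still a rigid body can be held without angular velocity measurements. The body is fully actuated without saturation and is disturbed by an isotropic white torque of amplitude $\kappa$. It measures two or more non-collinear inertial vectors in white noise of amplitude $\sigma$. For all $\kappa,\sigma>0$, the least long-run mean-square angular velocity over all causal controllers is of order $\kappa^{3/2}\sigma^{1/2}+\kappa^2\sigma^2$. The best possible tail is exponential with scale $\kappa\sigma$, whereas a noisy gyroscope allows Gaussian tails. A single controller attains both orders from every initial state and, for weak noise, keeps the mean-square pointing error within a constant times $\kappa^{1/2}\sigma^{3/2}$. It uses the noise levels and the reference vectors, but it knows the inertia only through a compact set of matrices satisfying the strict triangle inequalities. The constants depend only on this set and on the reference vectors. In contrast, the known law with first-order vector filters has diverging high moments for every choice of scalar gains.
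\end{abstract}

\section{Introduction}

Gyroscopes are costly and wear out, so a long line of work asks how the attitude of a rigid body can be controlled without them. In the most economical scenario, the controller receives only the body coordinates of a few inertial directions. Tayebi, Roberts and Benallegue \cite{TRB} obtained almost global stabilization in this setting. Benziane, Benallegue, Chitour and Tayebi \cite{BBCT} did so with linear first-order filters acting on the measured vectors. Hybrid designs give global stability \cite{BT}, and the approach has been carried over to networks (see, for instance, \cite{ABT}). With exact measurements, the gyroscopes can therefore be dispensed with.

It remains to know what is lost when the measurements are noisy. Sensitivity to noise is the reason given in \cite{BBCT} for avoiding static attitude reconstruction, but the analysis there is noise-free and the gains are tuned numerically. Ultimate bounds are available for particular laws under bounded measurement errors \cite{YMA}, and random torques have been treated with state feedback \cite{Samiei}. Linear filtering theory predicts a Gaussian rate error with variance of order $\kappa^{3/2}\sigma^{1/2}$, where $\kappa$ and $\sigma$ are the amplitudes of the torque and sensor noises. This prediction is only local, because a tumbling body produces no stronger a signal than a body at rest. We know of no earlier result that identifies the best performance over all velocity-free controllers for the nonlinear problem.

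This paper identifies it up to constants, for white noises and unsaturated actuators. Set
\begin{equation}\label{scales}
\Omega=\sqrt{\kappa/\sigma},\qquad s=\kappa\sigma,\qquad \delta=\sqrt{s/\Omega},\qquad
\psi(w)=\min\Big\{\frac{w^2}{s\Omega},\frac ws\Big\}.
\end{equation}
The contributions are the following.
\begin{itemize}
\item[(a)] Under every causal controller, in the long run, the angular speed exceeds $w$ during a time window of length $1/\Omega$ with probability at least $c\,e^{-C\psi(w)}$. The mean-square speed is at least $c(s\Omega+s^2)$.
\item[(b)] One controller achieves $Ce^{-c\psi(w)}$ and $C(s\Omega+s^2)$, with mean-square pointing error at most $C\delta^2$. It does so from every initial state and for every inertia in a known compact set (Assumption A2). The constants do not depend on $\kappa,\sigma$.
\item[(c)] Under the law of \cite{BBCT} with any scalar gains, the high moments of the angular velocity tend to infinity, however weak the noises.
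\end{itemize}
The linear prediction thus has the right order up to the speed $\Omega$, and no controller can sustain it at much larger speeds.

The main difficulty is in (b): the controller must brake a body that turns too fast for its attitude to be followed through the noise. We do this without estimating the phase or the frequency of the rotation. A measured vector sent directly to the actuators produces a torque that is fixed in inertial space, and long time averages of the vectors tell us in which direction to apply it.

Several ideas are borrowed. Near the target we use the law of \cite{BBCT}. The supervisor follows the zooming strategies of quantized control \cite{BL,NE}, with magnitude tests as in \cite{KPRS} and a drift argument at random times as in \cite{YM}. The principle that rare failures of a noisy channel limit the tails of a controlled state comes from \cite{SM}. We combine it with a comparison theorem for divergence-free drifts \cite{HRR}. The mechanism behind (c), dissipation that stays bounded at high energy, is studied for oscillators in \cite{Hairer}.

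\section{Notations and Problem Formulation}

\subsection{Notations}

We write $S(x)y=x\times y$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The attitude is $R\in SO(3)$, the constant target is $R_d$, the body angular velocity is $\omega$ and the inertia is $J$. The angular momentum is $M=J\omega$ in the body frame and $L=RM$ in the inertial frame. The Euler vector field
\[
v(M)=M\times J^{-1}M
\]
is divergence-free and tangent to the spheres centered at the origin.

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on the reference vectors and on the set $\mathcal J$ below. They may change from line to line.

\subsection{Problem formulation}

The plant and the measurements are
\begin{align}
\dot R&=RS(\omega),\qquad dM=v(M)\,dt+dU+\kappa\,dB,\label{plant}\\
dY_i&=b_i\,dt+\sigma\,dW_i,\qquad b_i=R^Tr_i,\qquad 1\le i\le n,\label{meas}
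\end{align}
where $B,W_1,\dots,W_n$ are independent standard Brownian motions in $\mathbb R^3$ and $U$ is the integral of the control torque. The initial state is arbitrary and deterministic.

A \emph{controller} is any continuous process $U$, with $U(0)=0$, that is adapted to $Y=(Y_1,\dots,Y_n)$ and to an independent random seed. No restriction is placed on its memory or its gains.

The closed loop is defined in the usual way for partially observed control. Start from a measure $\Pp_0$ under which $B$ and $Y/\sigma$ are independent Brownian motions, and solve \eqref{plant} pathwise. There is no explosion: with $z=U+\kappa B$, one has $\frac{d}{dt}|M-z|^2=-2z\cdot v(M)$, which is at most quadratic in $M$. Put $b=(b_1,\dots,b_n)$. On the $\sigma$-field $\mathcal F_t$ of all events up to time $t$, the closed-loop law $\Pp$ has density
\begin{equation}\label{density}
D_t=\exp\Big(\sigma^{-2}\int_0^tb\cdot dY-\tfrac12\sigma^{-2}\int_0^t|b|^2dt'\Big)
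\end{equation}
with respect to $\Pp_0$. Then \eqref{meas} holds by Girsanov's theorem. When $U$ is a semimartingale,
\begin{equation}\label{dL}
dL=R\,dU+\kappa R\,dB.
\end{equation}

For $\lambda>0$, the change of time unit $(t,M,U,Y)\mapsto(\lambda t,M/\lambda,U/\lambda,\lambda Y)$ preserves the model and acts on the noise levels by
\begin{equation}\label{scaling}
(\kappa,\sigma)\mapsto(\lambda^{-3/2}\kappa,\ \lambda^{1/2}\sigma).
\end{equation}
The choice $\lambda=\Omega$ gives $\kappa=\sigma=\delta$ and $\Omega=1$. We call this the \emph{natural unit}.

\subsection{Assumptions}

\begin{itemize}
\item[A1] The vectors $r_i$ are constant and known, and $r_1,r_2$ are not collinear. We normalize $\sum_i|r_i|^2=1$, so that $|b|=1$.
\item[A2] The constant matrix $J$ belongs to a known compact set $\mathcal J$ of symmetric positive definite matrices. For each of them, every eigenvalue is strictly smaller than the sum of the other two.
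\item[A3] The noise levels $\kappa,\sigma>0$ are known.
\end{itemize}
The inequalities in A2 hold for every body whose mass is not confined to a plane.

\section{Handling Fast Rotations and Design of the Controller}\label{design}

The design involves constants $\eta_0,\eta_1,\eta_2,\alpha,\delta_0\in(0,1)$ and $K,T_1,T_2,T_3\ge1$, with $\alpha$ a power of $1/2$. They are chosen in Section~\ref{analysis} and depend only on $r_1,r_2$ and $\mathcal J$.

\subsection{Inertial torques and averaged readings}

Only $Y_1$ and $Y_2$ are used. In this section and the next, we replace them by fixed linear combinations so that $r_1,r_2$ are orthonormal. The new noises are Brownian with covariance at most $C\sigma^2$, which is all we need.

Let $\mathcal P$ be the plane spanned by $r_1,r_2$ and $\Pi$ the orthogonal projection onto it. For $a\in\mathcal P$, put
\[
Y^a=(a\cdot r_1)Y_1+(a\cdot r_2)Y_2 .
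\]
The drift of $Y^a$ is $R^Ta$. By \eqref{dL}, the command $dU=dY^a$ produces the inertial torque $a$ plus noise, whatever the motion. Likewise, for a unit body vector $e$, the command $dU=e\times dY^a$ produces $(Re)\times a$ plus noise.

To \emph{coast} means to apply no torque. The \emph{readings} of a coasting interval $[t_0,t_0+T]$ are
\[
y_i=\frac{Y_i(t_0+T)-Y_i(t_0)}{T},\qquad z=(e\cdot y_1)r_1+(e\cdot y_2)r_2 .
\]
Up to noise, $y_i$ is the time average of $b_i$, and $z$ is that of $\Pi Re$.

\subsection{Braking maneuver}

The maneuver $\mathcal B(u,e)$ has a size $u>0$ and a unit body axis $e$. Step 1 lasts $1/u$, and every other step lasts $u/\Omega^2$.
\begin{enumerate}
\item Apply $dU=u^2e\,dt$.
\item Coast and read $z_1$. Choose (measurably) a unit vector $f\in\mathcal P$ orthogonal to $z_1$.
\item Apply $dU=\Omega^2dY^f$.
\item Coast and read $z_2$. Check that $\frac12\le f\cdot z_2\le1$. Set $\ell=1/(f\cdot z_2)$ and $g=z_2/|z_2|$.
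\item Apply $dU=\frac\pi2\ell\,\Omega^2\,e\times dY^g$.
\item Coast and read $z_3$. Check that $\big||z_3|-1\big|\le\eta_0$. Set $h=z_3/|z_3|$, and let $h'$ be $h$ turned by a right angle in $\mathcal P$.
\item Apply $dU=\ell\,\Omega^2dY^{h'}$.
\item Coast and read $z_4$. Check that $|z_4-(h+h')/\sqrt2|\le\eta_0$.
\item Apply $dU=-\ell\,\Omega^2dY^{h+h'}$.
\end{enumerate}
The maneuver is \emph{accepted} if the three checks succeed. After a failed check, the body coasts through the remaining steps.

When $e$ is close to a suitable principal axis, Step 1 deliberately spins the body up, so that $Re$ stays near $L/|L|$ and survives averaging. Steps 2--4 measure $|L|$, Step 5 turns $L$ into $\mathcal P$, and Step 9 cancels it. Steps 6--8 locate $L$ and confirm that the controller can move it.

\subsection{Regulation and capture}

This subsection is written in the natural unit. For a set point $R_*$ and $\rho\in\{0,1\}$, consider
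\begin{equation}\label{local}
dU=\sum_{i=1}^2\big(\rho R_*^Tr_i+\operatorname{sat}\hat b_i\big)\times dY_i,\qquad
d\hat b_i=dY_i-\hat b_i\,dt,
\end{equation}
started from $\hat b_i=R_*^Tr_i$. Here $\operatorname{sat}$ is the projection onto the ball of radius 2. For $\rho=1$, apart from this projection, \eqref{local} is the law of \cite{BBCT} with unit gains.

A \emph{regulation step} at $R_*$ runs \eqref{local} with $\rho=1$ for time $T_1$ and then coasts for time $T_2$. It is accepted if $|y_i-R_*^Tr_i|\le\eta_2$ for $i=1,2$.

A \emph{capture} runs \eqref{local} with $\rho=0$ and $R_*=R_d$ for time $T_3$. It then coasts for unit time and selects a rotation $\hat R$ minimizing $\sum_i|y_i-\hat R^Tr_i|^2$. Finally, it performs a fixed number of regulation steps and ignores their tests. Their set points go from $\hat R$ to $R_d$ along a shortest geodesic, and consecutive ones differ by at most $\eta_1/4$ in norm.

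\subsection{Supervisor}

Fix unit vectors $e_1,\dots,e_d$ such that every unit vector is within $\alpha^2$ of one of them. Set
\[
\Gamma=32/\alpha,\qquad\Lambda=4\Gamma^d+2,\qquad l=\lceil\log_2(K\Lambda)\rceil,\qquad K_0=2^l\alpha^{-4}.
\]
A \emph{search of size $x$} consists of at most $d$ sweeps. Sweep $j$ performs $\mathcal B(u,e_j)$ successively for
\[
u=u_j,\ u_j/2,\ u_j/4,\ \dots,\ 2^{-l}x,\qquad\text{where } u_j=4x\Gamma^{j-1}/\alpha .
\]
The search stops and \emph{succeeds} as soon as the last maneuver of a sweep is accepted. If this never happens, it \emph{fails}.

Let
\[
x_0=K_0\max\{\Omega,\ s/\delta_0^2\},\qquad x_j=\Lambda^jx_0 .
\]
The controller works in \emph{rounds} of three types: a search of size $x_j$, denoted $\mathsf S_j$; a capture, denoted $\mathsf C$; and a regulation step at $R_d$, denoted $\mathsf H$. It starts with $\mathsf S_0$ and proceeds as follows.
\begin{center}
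\begin{tabular}{|l|c|c|}
\hline
Current round & Next, if successful or accepted & Next, otherwise\\\hline
$\mathsf S_j$, $j\ge1$ & $\mathsf S_{j-1}$ & $\mathsf S_{j+1}$\\
$\mathsf S_0$, when $\delta\le\delta_0$ & $\mathsf C$ & $\mathsf S_1$\\
$\mathsf S_0$, when $\delta>\delta_0$ & $\mathsf S_0$ & $\mathsf S_1$\\
$\mathsf C$ & $\mathsf H$ & $\mathsf H$\\
$\mathsf H$ & $\mathsf H$ & $\mathsf S_0$\\\hline
\end{tabular}
\end{center}
Rounds $\mathsf C$ and $\mathsf H$ occur only when $\delta\le\delta_0$, and then $x_0=K_0\Omega$. For stronger noise the controller only limits the angular velocity.

\section{Stability Analysis}\label{analysis}

We analyze $\mathcal B(u,e)$ in the unit $\lambda=u$ of \eqref{scaling}. Its size becomes 1, Steps 2--9 last $T=u^2/\Omega^2$, and their factor $\Omega^2$ becomes $1/T$. With $\varepsilon^2=s/u$, the rescaled noise levels satisfy $\kappa^2T=\sigma^2/T=\varepsilon^2$. Hence the martingale part $\xi$ of $M$ has quadratic variation at most $C\varepsilon^2/T$ per unit time. Regulation and capture are analyzed in the natural unit, with $\varepsilon=\delta$.

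For each of these operations, the proofs involve a bounded number of continuous martingales with total quadratic variation at most $C\varepsilon^2$. They are the noise terms of the readings and of the filters, and integrals of bounded adapted processes against $\xi$, including $\xi$ and $\int R\,d\xi$. Let $N$ be the largest norm of an increment of any of them during the operation. The exponential martingale inequality gives, whatever the initial state,
\begin{equation}\label{noise}
\Pp(N>y\mid\text{past})\le Ce^{-cy^2/\varepsilon^2},\qquad y>0.
\end{equation}
The variable $N$ serves only in the analysis.

The first lemma shows that an average of length close to one carries information at every speed.

\begin{lem}\label{coast}
Consider a coasting interval of length $T$ that starts with momentum $L_0$, where $m=|L_0|>0$ and $N\le m/2$. Let $\nu$ be $b_1$, $b_2$, or $Re$ for a unit vector $e$. Denote time averages by a bar, and set
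\[
\zeta^2=\frac1{mT}+\sqrt{1-|\bar\nu|^2}.
\]
Then $\overline{|\dot\nu|^2}\le Cm^2\zeta^2$. If $\nu=Re$, then also $|L_0\times\bar\nu|\le Cm\zeta+N$.
\end{lem}
\begin{IEEEproof}
By \eqref{dL}, $|L-L_0|\le N$, so $m/2\le|M|\le2m$. The derivative $\dot\nu$ equals $b_i\times\omega$ or $R(\omega\times e)$. Thus $|\dot\nu|\le Cm$, and $d\dot\nu$ is $O(m^2)\,dt$ plus a bounded matrix times $d\xi$. Integration by parts gives
\[
\int|\dot\nu|^2dt=\big[(\nu-\bar\nu)\cdot\dot\nu\big]-\int\nu\cdot d\dot\nu+\bar\nu\cdot\int d\dot\nu
\le C\Big(m+N+m^2\int|\nu-\bar\nu|\,dt\Big).
\]
Since $\overline{|\nu-\bar\nu|^2}=1-|\bar\nu|^2$, the first claim follows.

The second claim is trivial unless $\zeta$ is small. Write $\omega=(\omega\cdot e)e+w$. Then $|w|=|\dot\nu|$, so $\overline{|w|^2}\le Cm^2\zeta^2$ and $\overline{(\omega\cdot e)^2}\ge cm^2$. Averaging \eqref{plant} gives $\overline{v(M)}=O(m/T)=O(m^2\zeta^2)$. On the other hand,
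\[
v(M)=(\omega\cdot e)^2\,Je\times e+O(m|w|).
\]
Therefore $|Je\times e|\le C\zeta$, and so $\overline{|M\times e|}\le Cm\zeta$. We conclude by averaging $L\times\nu=R(M\times e)$.
\end{IEEEproof}

We now select an axis for each $J\in\mathcal J$. Of the largest and smallest eigenvalues, let $J_3$ be one that is farthest from the middle eigenvalue. Let $e_*$ be a corresponding unit eigenvector. In a direct principal frame with third axis $e_*$, write $\omega=p+\omega_3e_*$ with $p\perp e_*$. The torque-free equations are
\begin{equation}\label{euler}
\dot p=\omega_3Ep,\qquad\dot\omega_3=O(|p|^2),\qquad
E=\begin{bmatrix}0&\gamma_1\\\gamma_2&0\end{bmatrix},\qquad
\gamma_1=\frac{J_2-J_3}{J_1},\quad\gamma_2=\frac{J_3-J_1}{J_2}.
\end{equation}
By A2, $\|E\|\le1-c$. These equations conserve
\[
Q(p)=p_1^2-(\gamma_1/\gamma_2)\,p_2^2,
\]
where we take $Q(p)=|p|^2$ if $J$ is scalar. For non-scalar $J$, our choice gives $(J_3-J_2)/(J_3-J_1)\in[1/2,2]$. Hence $c|p|^2\le Q(p)\le C|p|^2$ uniformly over $\mathcal J$.

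\begin{lem}\label{average}
Let $\alpha$ be small. Consider $\mathcal B(u,e)$ in the unit $u=1$, and suppose that initially $|M|\le\alpha$ and that $|e-e_*|$, $1/T$, $\varepsilon$ and $N$ are at most $\alpha^2$. Then $M=e_*+O(\alpha)$ after Step 1. During Steps 2--8, as long as $1/4\le|L|\le4$,
\begin{equation}\label{avg}
\frac1T\int_{t_0}^t\Big(Re-\frac L{|L|}\Big)dt'=O(\alpha^2),
\end{equation}
where $t_0$ is the beginning of the current step. The implied constants do not depend on $\alpha$.
\end{lem}
\begin{IEEEproof}
Step 1 applies the torque $e$ for unit time. Since $v(te_*)=0$, Gronwall's lemma gives $M(t)-te_*=O(\alpha)$ on this step.

From then on, stop all processes when $|p|$ reaches $\sqrt\alpha$ or $|L|$ leaves $[1/4,4]$. Before that time $J_3\omega_3=|L|+O(|p|^2)$, so $c\le\omega_3\le C$. On each step the control has drift
\[
T^{-1}\big(R^Ta+e\times R^Ta'\big),
\]
with $a,a'\in\mathcal P$ fixed at the beginning of the step and of norm at most 4.

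Let $A$ be a linear map of $e_*^\perp$ with $\|A\|\le C$. On this plane $S(e_*)$ is an isometry and $\|E\|\le1-c$. Hence the equation
\[
S(e_*)\hat A+\hat AE=A
\]
has a solution with $\|\hat A\|\le C$. For $k\in\{0,1\}$, It\^o's formula and \eqref{euler} give
\[
d\big(\omega_3^{-k-1}R\hat Ap\big)=\omega_3^{-k}RAp\,dt+O(|p|^2+1/T)\,dt+O(1)\,d\xi .
\]
The term $O(1/T)$ contains the control and the It\^o correction. Integrating and dividing by $T$, we get
\begin{equation}\label{corrector}
\frac1T\int_{t_0}^t\omega_3^{-k}RAp\,dt'=O\Big(\alpha^2+\frac1T\int_{t_0}^t|p|^2dt'\Big).
\end{equation}

Define $A_1$ by $A_1p=J^{-1}\nabla Q(p)\in e_*^\perp$. Since $Q$ is conserved by \eqref{euler},
\[
dQ=T^{-1}\big[a\cdot RA_1p-a'\cdot RS(e_*)A_1p+O(\alpha^2)\big]dt+A_1p\cdot d\xi .
\]
Using \eqref{corrector} with $k=0$, we obtain
\[
Q(t)\le Q(t_0)+C\alpha^2+\frac CT\int_{t_0}^tQ\,dt' .
\]
Gronwall's lemma, applied on seven steps of length $T$, yields $|p|\le C\alpha$. For small $\alpha$, the level $\sqrt\alpha$ is thus never reached.

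Finally, $L=J_3\omega_3Re_*+RJp$ gives
\[
Re=\frac L{|L|}-\frac{RJp}{J_3\omega_3}+O(\alpha^2),
\]
and \eqref{avg} follows from \eqref{corrector} with $k=1$.
\end{IEEEproof}

\begin{lem}\label{brake}
The constants $\eta_0,K,\alpha$ can be chosen so that, for all $J\in\mathcal J$, all unit vectors $e$ and all $u\ge\alpha^{-4}\max\{\Omega,s\}$, the maneuver $\mathcal B(u,e)$ has the following properties.
\begin{enumerate}
\item[(1)] The momentum $L$ stays within $(10+N)u$ of its initial value.
\item[(2)] If $N\le\alpha^2$ and the maneuver is accepted, it ends with $|M|\le Ku$.
\item[(3)] If $N\le\alpha^2$, $|e-e_*|\le\alpha^2$ and initially $|M|\le\alpha u$, it is accepted and ends with $|M|\le\alpha u/2$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Take the unit $u=1$. The hypothesis on $u$ gives $1/T\le\alpha^2$ and $\varepsilon\le\alpha^2$. Item (1) follows from \eqref{dL}, because $\ell\le2$ and $1+1+\pi+2+2\sqrt2<10$.

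For Item (2), assume $\alpha^2\le\eta_0$, and suppose that the final momentum $L_1$ has $|L_1|>K$. By Item (1), $|L-L_1|\le22$ throughout. Let $\bar\nu$ be the average of $Re$ on Step 6 or Step 8. By the checks, $\Pi\bar\nu$ is within $C\eta_0$ of the unit vector $h$ or $(h+h')/\sqrt2$, respectively. Since $|\bar\nu|\le1$, we get $1-|\bar\nu|^2\le C\eta_0$, and $\bar\nu$ is within $C\sqrt{\eta_0}$ of the same unit vector. Lemma~\ref{coast} gives
\[
\Big|\frac{L_1}{|L_1|}\times h\Big|+\Big|\frac{L_1}{|L_1|}\times\frac{h+h'}{\sqrt2}\Big|\le C\big(\eta_0^{1/4}+K^{-1/2}\big).
\]
The two directions make an angle $\pi/4$, so this is impossible for small $\eta_0$ and large $K$. We fix these two constants, independently of $\alpha$.

We turn to Item (3). As long as $1/4\le|L|\le4$, Equations \eqref{dL} and \eqref{avg} and Gronwall's lemma show that, on each step, $L$ follows within $O(\alpha^2)$ the solution of
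\begin{equation}\label{slow}
T\dot L=a+\frac L{|L|}\times a' .
\end{equation}
Moreover, each reading $z$ equals $\Pi L/|L|+O(\alpha^2)$. We now follow the steps.

After Step 2, $|L|=1+O(\alpha)$ and $f\cdot L=O(\alpha^2)$. Step 3 adds $f$, so that $f\cdot L=1+O(\alpha^2)$ and $|L|=\sqrt2+O(\alpha)$. The check of Step 4 therefore succeeds, and
\[
\ell=|L|+O(\alpha^2),\qquad g=\Pi L/|\Pi L|+O(\alpha^2).
\]
On Step 5, \eqref{slow} is a rotation about $g$ through an angle $\pi/2+O(\alpha^2)$. The component of $L$ orthogonal to $g$ was normal to $\mathcal P$ up to $O(\alpha^2)$, so it is brought into $\mathcal P$ up to $O(\alpha^2)$. Consequently $|z_3|=1+O(\alpha^2)$ and $L=\ell h+O(\alpha^2)$ after Step 6. After Step 7,
\[
L=\ell(h+h')+O(\alpha^2).
\]
Along this whole path $1-O(\alpha)\le|L|\le2+O(\alpha)$, so $|L|$ does not leave $[1/4,4]$. For small $\alpha$, the checks of Steps 6 and 8 succeed.

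Step 9 needs no averaging. By \eqref{dL}, it adds $-\ell(h+h')$ to $L$ with an error at most $N$. The final momentum is $O(\alpha^2)$, which is at most $\alpha/2$ for small $\alpha$.
\end{IEEEproof}

For a search, let $N$ be the maximum of the variables $N$ of its maneuvers.

\begin{lem}\label{search}
Consider a search of size $x\ge K_0\max\{\Omega,s\}$ with $N\le\alpha^2$. Let $m,m'$ be the initial and final values of $|M|$. Then $m'\le m+(\Lambda-2)x$. If the search succeeds, then $m'\le x/\Lambda$. If $m\le4x$, it succeeds.
\end{lem}
\begin{IEEEproof}
Every maneuver has $u\ge2^{-l}x\ge\alpha^{-4}\max\{\Omega,s\}$, so Lemma~\ref{brake} applies. By its Item (1), sweep $j$ increases $|M|$ by at most $22u_j\le\alpha u_{j+1}-\alpha u_j$. The total is at most $\alpha u_{d+1}=(\Lambda-2)x$. By Item (2), success implies $m'\le K2^{-l}x\le x/\Lambda$.

If $m\le4x=\alpha u_1$, then sweep $j$ starts with $|M|\le\alpha u_j$. Unless it succeeds earlier, the search reaches a sweep with $|e_j-e_*|\le\alpha^2$. By Item (3) and induction, all maneuvers of this sweep are accepted.
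\end{IEEEproof}

For the next lemma, use the natural unit and set $X=\|R-R_*\|+|\omega|$. Let $X_0$ and $X'$ be its initial and final values.

\begin{lem}\label{reg}
The constants $\eta_1,\eta_2,T_1,T_2,T_3$ and a constant $\eta\in(0,\alpha^2]$ can be chosen so that the following holds for all $J\in\mathcal J$ and all set points, whenever $N\le\eta$.
\begin{enumerate}
\item[(1)] An accepted regulation step has $X'\le\eta_1$, whatever its initial state.
\item[(2)] A regulation step with $X_0\le\eta_1$ is accepted. It satisfies $\sup X\le C(X_0+N)$ and $X'\le X_0/2+CN\le3\eta_1/4$.
\item[(3)] A capture that starts with $|M|\le K_0$ ends with $\|R-R_d\|+|\omega|\le\eta_1$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Without noise, $|\hat b_i|\le1$ and the projection in \eqref{local} is inactive. As in \cite{BBCT}, the function
\[
H=\tfrac12\omega\cdot J\omega+\tfrac12\sum_i|b_i-\hat b_i|^2+\tfrac\rho2\sum_i|b_i-R_*^Tr_i|^2
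\]
satisfies $\dot H=-\sum_i|b_i-\hat b_i|^2$. Along a trajectory with $\dot H\equiv0$, both $b_i$ are constant, so $\omega\equiv0$.

For $\rho=0$, LaSalle's theorem gives $H\to0$. By Dini's theorem, the convergence is uniform over compact sets of initial data and over $\mathcal J$.

For $\rho=1$, apply the same argument to the linearization at the set point, with the quadratic part of $H$. There $\omega\equiv0$ forces the attitude error to vanish, because $-\sum_iS(R_*^Tr_i)^2$ is positive definite. The linearization is thus Hurwitz, uniformly in $(J,R_*)$ by compactness. With noise, subtract from $M$ and $\hat b_i$ their martingale parts. Near the set point, the resulting variables obey the noise-free equations with an $O(N)$ perturbation. Hence there is $\eta_1$ such that, while \eqref{local} is running,
\begin{equation}\label{les}
X(t)\le C(e^{-ct}X_0+N)\qquad\text{if }X_0\le\eta_1\text{ and }N\le\eta_1 .
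\end{equation}

We prove Item (1). Let $N\le\min\{\eta_2,1/T_2\}$, and let $m=|M|$ at the start of the coasting phase. Acceptance gives $1-|\bar b_i|^2\le4\eta_2$. Also $|\dot b_1|^2+|\dot b_2|^2\ge|\omega|^2$. If $m>2N$, Lemma~\ref{coast} therefore yields
\[
c\le\frac1{mT_2}+2\sqrt{\eta_2}.
\]
For small $\eta_2$, we get in all cases $|\omega|\le C/T_2$ throughout the coasting phase. Thus $b_i$ is a $C$-Lipschitz function of $t/T_2$, and its mean-square deviation from $\bar b_i$ is at most $4\eta_2$. It follows that $\sup|b_i-\bar b_i|\le C\eta_2^{1/3}$, and so $X'\le C(T_2^{-1}+\eta_2^{1/3})$, with $C$ independent of $T_2$. We fix $T_2$ and $\eta_2$ to make this at most $\eta_1$.

For Item (2), \eqref{les} and \eqref{dL} give $X\le C(1+T_2)(e^{-cT_1}X_0+N)$ during the coasting phase. It suffices to take $T_1$ large and then $\eta$ small.

For Item (3), take $T_3$ large and then $\eta$ small. By the uniform convergence for $\rho=0$ and Gronwall's lemma, $|\omega|$ is then as small as we wish during the coasting phase of the capture. So is $\|R-\hat R\|$, since $b_1,b_2$ determine $R$ in a Lipschitz manner. The first regulation step thus has $X_0\le\eta_1$. By Item (2) and the spacing of the set points, the same is true of all the following ones.
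\end{IEEEproof}

\begin{thm}\label{upper}
Under A1--A3, the constant $\delta_0$ can be chosen so that the controller of Section~\ref{design} has the following property. Set
\[
\Psi=\psi(|\omega|)+\|R-R_d\|^2/\delta^2 .
\]
For all $\kappa,\sigma>0$, all $J\in\mathcal J$, every initial state and all $t\ge0$,
\begin{equation}\label{main}
\E\sup_{[t,\,t+1/\Omega]}e^{c\Psi}\le C+C\exp\Big(C\,\frac{\Omega+|\omega(0)|}{s}-\frac{c\,\Omega^2t}{\Omega+s}\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Give round $\mathsf S_j$ the size $x=x_j$, and rounds $\mathsf C$ and $\mathsf H$ the size $x=x_0$. Let $\Delta$ be the duration of a round and $m$ the initial value of $|M|$. By construction, \eqref{dL} and \eqref{noise}, every round satisfies $\Delta\ge1/\Omega$ and
\begin{equation}\label{round}
\frac{cx}{\Omega^2}\le\Delta\le\frac{Cx}{\Omega^2},\qquad
\sup|M|\le m+Cx(1+N),\qquad
\E\big[e^{cxN^2/s}\mid\text{past}\big]\le C .
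\end{equation}
Call a round \emph{good} if $N\le\eta$. Fix $G$ such that a good round $\mathsf C$ or $\mathsf H$ increases $|M|$ by at most $Gx_0$. These constants do not depend on $\delta_0$, since $x_0=K_0\Omega$ whenever $\mathsf C$ and $\mathsf H$ occur.

\emph{A potential.} With $X=\|R-R_d\|+|\omega|/\Omega$, define at the beginning of each round
\[
\Phi=\begin{cases}
\max\{m-x_j,\ x_j/\Lambda\}&\text{for }\mathsf S_j,\\
x_0/(2\Lambda)&\text{for }\mathsf C\text{ with }m\le x_0,\\
m+(2G+3)x_0&\text{for }\mathsf C\text{ with }m>x_0,\\
x_0X^2/(4\Lambda)&\text{for }\mathsf H\text{ with }X\le\eta_1,\\
m+(G+2)x_0&\text{for }\mathsf H\text{ with }X>\eta_1.
\end{cases}
\]
In the fourth case we call the round \emph{locked}. We always have $m\le\Phi+Cx$, and $m+x\le C\Phi$ for unlocked rounds. Let $\Phi'$ be the potential of the next round. For a good round, Lemmas~\ref{search} and~\ref{reg} give the following.
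\begin{itemize}
\item If $\mathsf S_j$ fails, then $m>4x$ and $\Phi'\le\max\{m-2x,x\}=\Phi-x$.
\item If $\mathsf S_j$ succeeds and is followed by $\mathsf S_{j-1}$ or $\mathsf C$, then $\Phi'\le x/(2\Lambda)\le\Phi-x/(2\Lambda)$.
\item If $\mathsf S_0$ succeeds and $\delta>\delta_0$, then $\Phi'=x_0/\Lambda$. We call this the \emph{exceptional} case.
\item For $\mathsf C$ with $m\le x_0$, the next round is locked and $\Phi'\le x_0/(4\Lambda)$. For $\mathsf C$ with $m>x_0$, we have $\Phi'\le m+(2G+2)x_0$.
\item For an unlocked $\mathsf H$, either the next round is locked, or it is $\mathsf S_0$. In both cases $\Phi'\le m+(G+1)x_0$.
\item For a locked $\mathsf H$, the next round is locked and $\Phi'\le\Phi/2+Cx_0N^2$.
\end{itemize}
For any round, \eqref{round} gives $\Phi'\le\Phi+Cx(1+N)$. If the round is not good, then $1+N\le CN^2$. Outside the exceptional case we have therefore, for good and bad rounds alike,
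\begin{equation}\label{drift}
\Phi'\le\begin{cases}\Phi-x/(4\Lambda)+CxN^2&\text{if the round is unlocked},\\
\Phi/2+CxN^2&\text{if it is locked}.\end{cases}
\end{equation}
Moreover, the supremum of $\Psi$ over the round satisfies
\begin{equation}\label{psi}
\sup\Psi\le C(\Phi+xN^2)/s .
\end{equation}
For a good locked round, this follows from $\Psi\le X^2/\delta^2$ and Lemma~\ref{reg}(2). For all other rounds, it follows from $\Psi\le C(|M|+\Omega)/s$ and \eqref{round}.

\emph{Exponential moments.} Put $V=e^{\theta\Phi/s}$ and $V'=e^{\theta\Phi'/s}$. Take $\theta>0$ so small that \eqref{round} bounds the conditional expectation of $e^{\theta CxN^2/s}$, with $C$ as in \eqref{drift}. Take $\mu=c\,\Omega^2/x_0$ such that $\mu\Delta\le x/x_0$ for every round. For an unlocked round, the non-exceptional cases contribute at most
\[
CV\exp\Big(\frac x{x_0}\Big[1-\frac{\theta x_0}{4\Lambda s}\Big]\Big)
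\]
to $\E[V'e^{\mu\Delta}\mid\text{past}]$. Since $x\ge x_0$ and $x_0/s\ge\delta_0^{-2}$, we can now fix $\delta_0$ so that this is at most $V/2$, and so that $\theta x_0/s\ge2\Lambda$.

For a locked round, the same expectation is at most $CV^{1/2}\le V/2+C$. In the exceptional case, $x_0/s=K_0/\delta_0^2$, so $V'e^{\mu\Delta}\le C$. Indexing the rounds by $k$, with starting times $t_k$, we have shown that
\begin{equation}\label{foster}
\E[V_{k+1}e^{\mu\Delta_k}\mid\mathcal F_{t_k}]\le V_k/2+C .
\end{equation}

Let $F_k$ be the supremum of $e^{\theta'\Psi}$ over round $k$. We have $e^{\mu\Delta_k}\le CV_k^{1/2}$, because $x\le\Lambda\Phi$ for searches and $x=x_0$ otherwise. For small $\theta'>0$, \eqref{round} and \eqref{psi} give
\begin{equation}\label{Fk}
\E[F_ke^{\mu\Delta_k}\mid\mathcal F_{t_k}]\le CV_k .
\end{equation}

\emph{Return to deterministic times.} The sum
\[
\Sigma=\sum_k\E\big[\mathbf 1_{\{t_k\le t\}}e^{\mu t_k}V_k\big]
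\]
has finitely many nonzero terms, all finite. Since $\mu\Delta_k\ge c$, we have $\sum_k\mathbf 1_{\{t_k\le t\}}e^{\mu t_k}\le Ce^{\mu t}$. Hence \eqref{foster} implies $\Sigma\le V_0+\Sigma/2+Ce^{\mu t}$. If $k(t)$ is the round containing $t$, then by \eqref{Fk}
\[
\E F_{k(t)}\le\sum_k\E\big[\mathbf 1_{\{t_k\le t\}}e^{\mu(t_k+\Delta_k-t)}F_k\big]\le Ce^{-\mu t}\Sigma\le C(1+V_0e^{-\mu t}).
\]
The window $[t,t+1/\Omega]$ meets only the rounds $k(t)$ and $k(t+1/\Omega)$. Finally, the initial potential is at most $|M(0)|+x_0$, and $x_0\le C(\Omega+s)$. This proves \eqref{main}.
\end{IEEEproof}

\begin{rem}
The proof uses only upper bounds on the noise intensities, so \eqref{main} remains true when the actual noises are weaker than the design values. If they vanish and the design has $\delta\le\delta_0$, then $N=0$ in every round. By \eqref{drift} the controller becomes locked after finitely many rounds, and $(R,\omega)\to(R_d,0)$ from every initial state.
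\end{rem}

\section{Optimality and Comparison with the Filter-Based Law}

\subsection{Limits valid for every controller}

We return to the $n$ measurements normalized as in A1. In this subsection the controller may know $J$ and the initial state. Two known results are used.

First, let $dZ=a(t,Z)\,dt+\kappa\,dB$ in $\mathbb R^3$, where $Z(0)$ is deterministic and $a$ is bounded, measurable and divergence-free. Then, for every ball $\mathcal O$ of radius $w$,
\begin{equation}\label{hrr}
\Pr(Z(T)\in\mathcal O)\le\Pr(\kappa|B(T)|\le w).
\end{equation}
This is the point-mass case of \cite[Theorem 1.7]{HRR}.

Second, for probability measures $\Pp,\Pp'$ and an event $A$, the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} states that
\begin{equation}\label{bh}
\Pp(A^c)+\Pp'(A)\ge\tfrac12e^{-\mathrm{KL}(\Pp\|\Pp')},
\end{equation}
where $\mathrm{KL}$ is the relative entropy.

Let $\mathsf q(z)$ be the probability that a standard normal variable exceeds $z$. Let $\langle\cdot\rangle_t$ denote the time average over $[t,t+1/\Omega]$.

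\begin{thm}\label{lower}
Under A1--A3 there is $c_0\in(0,1)$, depending only on $\mathcal J$, such that the following holds for every controller, every $J\in\mathcal J$ and every initial state.
\begin{enumerate}
\item[(1)] For all $w>0$ and $t\ge w/\Omega^2$,
\[
\Pp\big(|J\omega(t)|>w\big)\ge\mathsf q\big(2\sqrt{w/s}\big).
\]
\item[(2)] For all $t\ge0$ and $0<a\le c_0$, each of the events
\[
\big\{\langle|\omega|\rangle_t>a\Omega\big\},\qquad
\big\{\langle\|R-R_d\|\rangle_t>a\ \text{ or }\ \langle|\omega|\rangle_t>c_0\Omega\big\}
\]
has probability at least $\frac14e^{-Ca^2/\delta^2}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For Item (1), let $T=w/\Omega^2$. Let $\Pp_1$ have density $D_{t-T}$ with respect to $\Pp_0$ on $\mathcal F_t$. Under $\Pp_1$ the sensors deliver pure noise after time $t-T$. The increments of $B$ after that time are independent of $\mathcal F_{t-T}$ and of $Y$, taken jointly. Conditioning on these fixes $M(t-T)$ and the path $U$.

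The process $Z=M-U$ then has the divergence-free drift $v(Z+U)$. Multiplying $v(M)$ by a smooth cutoff function of $|M|$ keeps it divergence-free. We apply \eqref{hrr} and remove the cutoff, using non-explosion. This gives
\[
\Pp_1(|M(t)|>w)\ge\mathsf q(z),\qquad z=\frac w{\kappa\sqrt T}.
\]
Since $|b|=1$, \eqref{density} and L\'evy's characterization of Brownian motion give
\[
\frac{d\Pp}{d\Pp_1}=e^{\beta\chi-\beta^2/2},\qquad\beta=\frac{\sqrt T}\sigma,
\]
where $\chi$ is standard normal under $\Pp_1$. The density increases with $\chi$. Among events of $\Pp_1$-probability at least $\mathsf q(z)$, the least $\Pp$-probability is therefore that of $\{\chi<-z\}$, namely $\mathsf q(z+\beta)$. Our choice of $T$ gives $z=\beta=\sqrt{w/s}$.

For Item (2), use the natural unit and shift time so that the window is $[0,1]$. Let $(R',\omega')$ be the motion driven by the same paths $U,B$ and by an additional constant torque $\beta e$ on $[0,1]$. Here $e$ is a fixed unit vector and $\beta>0$ is chosen below. Let $\tau$ be the first time at which $\int_0^\tau|\omega|\,dt=2c_0$, capped at 1.

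We have $|v(M')-v(M)|\le C|M'-M|(|\omega|+|M'-M|)$ and $\frac d{dt}(R'R^T)=R'S(\omega'-\omega)R^T$. If $c_0+\beta$ is small, Gronwall's lemma gives, for $0\le t\le\tau$,
\begin{align*}
\omega'(t)-\omega(t)&=\beta tJ^{-1}e+O\big(\beta(c_0+\beta)\big),\\
R'(t)R(t)^T-I&=\tfrac12\beta t^2S\big(R(0)J^{-1}e\big)+O\big(\beta(c_0+\beta)\big).
\end{align*}
In particular $|b'-b|\le C\beta$ up to time $\tau$. There are also constants $c_1,c_2>0$ such that, if $c_0+\beta\le c_2$ and $\tau=1$, the averages of $|\omega'-\omega|$ and of $\|R'-R\|$ are both at least $c_1\beta$. Take $\beta=3a/c_1$, and take $c_0$ with $c_0(1+3/c_1)\le c_2$.

Let $A$ be the complement of either event in the statement, and let $A'$ be the same event for the primed motion. Then $A\subset\{\tau=1\}$, so $A\in\mathcal F_\tau$. By the triangle inequality, $A\cap A'=\emptyset$.

Construct $\Pp'$ in the same way as $\Pp$, with $B+\beta te/\delta$ and $b'$ in place of $B$ and $b$ on $[0,1]$. Under $\Pp'$, the primed motion has the law that the original motion has under $\Pp$. Hence
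\[
\Pp'(A)\le1-\Pp'(A')=\Pp(A^c).
\]
By Girsanov's theorem, on $\mathcal F_\tau$,
\[
\mathrm{KL}(\Pp\|\Pp')=\frac1{2\delta^2}\,\E\int_0^\tau\big(\beta^2+|b'-b|^2\big)dt\le\frac{Ca^2}{\delta^2}.
\]
The claim follows from \eqref{bh}.
\end{IEEEproof}

The upper and lower bounds combine into the main result.

\begin{thm}\label{optimal}
Assume A1--A3. The following holds for all $\kappa,\sigma>0$, all $J\in\mathcal J$ and every initial state. The lower bounds apply to every controller, and the upper bounds to the controller of Section~\ref{design}.
\begin{enumerate}
\item[(1)] With $\mathcal V=\kappa^{3/2}\sigma^{1/2}+\kappa^2\sigma^2$,
\[
\liminf_{t\to\infty}\frac1t\int_0^t\E|\omega|^2dt'\ge c\mathcal V,\qquad
\limsup_{t\to\infty}\E|\omega(t)|^2\le C\mathcal V .
\]
\item[(2)] With $p_t(w)=\Pp\big(\sup_{[t,t+1/\Omega]}|\omega|>w\big)$, for every $w>0$,
\[
\liminf_{t\to\infty}p_t(w)\ge c\,e^{-C\psi(w)},\qquad
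\limsup_{t\to\infty}p_t(w)\le Ce^{-c\psi(w)} .
\]
\item[(3)] The controller of Section~\ref{design} has $\limsup_{t\to\infty}\E\|R(t)-R_d\|^2\le C\delta^2$. If $\delta\le1$, every controller with $\limsup_{t\to\infty}\frac1t\int_0^t\E|\omega|^2dt'\le c\,\Omega^2$ satisfies
\[
\liminf_{t\to\infty}\frac1t\int_0^t\E\|R-R_d\|^2dt'\ge c\,\delta^2 .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Note that $\mathcal V=s\Omega+s^2$ and $w^2\le s\Omega\,\psi(w)+s^2\psi(w)^2$. All the upper bounds therefore follow from \eqref{main}.

For Item (1), Theorem~\ref{lower}(1) with $w=s$ gives $\E|\omega(t)|^2\ge cs^2$ for large $t$. This suffices if $\delta>1$, since then $s>\Omega$. If $\delta\le1$, Theorem~\ref{lower}(2) with $a=c_0\delta$ gives $\E\langle|\omega|^2\rangle_t\ge c\,\delta^2\Omega^2=cs\Omega$.

For Item (2), use Theorem~\ref{lower}(2) with $a=w/\Omega$ when $w\le c_0\Omega$. When $w>c_0\Omega$, Theorem~\ref{lower}(1) gives the bound $c\,e^{-Cw/s}$, and $w/s\le\psi(w)/c_0$.

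For Item (3), take the second event of Theorem~\ref{lower}(2) with $a=c_0\delta$. Markov's inequality gives
\[
\delta^{-2}\,\E\langle\|R-R_d\|^2\rangle_t+\Omega^{-2}\,\E\langle|\omega|^2\rangle_t\ge c .
\]
It remains to average in $t$.
\end{IEEEproof}

\begin{rem}
Suppose a gyroscope provides $dZ=\omega\,dt+\sigma_g\,dW$, with any $\sigma_g$ and an independent Brownian motion $W$. Under $dU=-dZ$, the drift of $|M|^2$ is $-2M\cdot\omega+3(\kappa^2+\sigma_g^2)$. It\^o's formula then bounds $\E e^{\theta|M(t)|^2}$ uniformly in $t$ for small $\theta>0$. By Theorem~\ref{lower}(1), no finite number of vector sensors permits such a bound.
\end{rem}

\subsection{Comparison with the first-order filter}

With scalar gains $\rho_i,k_i,a_i>0$, the law of \cite{BBCT} is linear in the measurements and reads
\begin{equation}\label{bbct}
dU=\sum_ih_i\times dY_i,\qquad h_i=\rho_iR_d^Tr_i+k_i\hat b_i,\qquad d\hat b_i=a_i(dY_i-\hat b_i\,dt).
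\end{equation}
With general matrix gains it is quadratic in the measurements, and so it is not defined for white noise.

\begin{prop}
Under A1--A3, for any gains in \eqref{bbct} and any deterministic initial state, $\E|\omega(t)|^{2q}\to\infty$ as $t\to\infty$ for all sufficiently large $q$.
\end{prop}
\begin{IEEEproof}
In this proof the constants may depend on all the data. Each $\hat b_i$ is the sum of a bounded process and an Ornstein--Uhlenbeck process, so it has Gaussian tails uniformly in time. By \eqref{dL}, all moments of $M$ are finite on bounded time intervals. Set
\[
Z=\tfrac12\omega\cdot J\omega-\sum_i\big(h_i\cdot b_i+|\hat b_i|^2\big)-C_0,
\]
with $C_0$ so large that $Z\le\frac12\omega\cdot J\omega$. Since $\omega\cdot(h_i\times b_i)=h_i\cdot\dot b_i$, the drift of $Z$ is at least
\[
-\sum_i\big[a_i(k_ib_i+2\hat b_i)\cdot(b_i-\hat b_i)+3a_i^2\sigma^2\big]\ge-C .
\]
Its quadratic variation grows at a rate of at least $\kappa^2|\omega|^2\ge cZ_+$, where $Z_+=\max\{Z,0\}$. For large $q$, It\^o's formula therefore gives
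\[
\E Z_+(t)^q\ge\int_0^t\E Z_+^{q-1}dt' .
\]
Now $Z\ge c|M|^2-2\sum_i|\hat b_i|^2-C$. By Theorem~\ref{lower}(1), for large $w$ and all $t\ge w/\Omega^2$,
\[
\Pp(Z(t)\ge1)\ge c\,e^{-Cw}-Ce^{-cw^2}.
\]
Fix $w$ so that the right-hand side is positive. Then $\E Z_+(t)^q$ grows at least linearly in $t$, and so does $\E|\omega(t)|^{2q}$.
\end{IEEEproof}

\section{Conclusions}

For white sensor and torque noises and unsaturated actuators, we have found the order of the best mean-square angular velocity achievable from vector measurements alone, and the order of the best tail exponent at every speed. One controller attains both globally, with the inertia known only to lie in a compact set satisfying A2. For weak noise, its pointing error is also of optimal order among controllers whose mean-square speed is at most $c\,\Omega^2$. Removing the gyroscopes has a cost that no controller avoids: the tail of the angular velocity is at best exponential.

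The construction shows what is achievable and has not been tuned for implementation. Its constants are large, it passes wideband measurements to the actuators, and its spin-up steps use torques that grow with the size of the maneuver. The sharp constants, and the optimal orders under limits on torque or bandwidth, remain open.

\end{document}
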